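\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\head}[1]{\vspace{.1in}\noindent\textbf{#1}}

\title{A Sharp Threshold for Locally Approximating\\ the Effective Resistance of an Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many adjacency list queries are needed to approximate the effective resistance of an adjacent pair $s,t$ in a simple unweighted graph with $n$ vertices and maximum degree at most $d\ge 3$, with no expansion assumption. Cai, Chen and Peng showed that ratio $1.01$ requires $\Omega(n)$ queries when all vertices other than $s$ and $t$ have degree at most $3$. For $d\ge 4$ they showed the same for ratio $1+cd$, where $c>0$ is a small constant.

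We prove that the exact threshold is $d/2$. For each fixed $d\ge3$, we determine the randomized query complexity of every approximation ratio $\alpha\ge1$, up to factors depending only on $d$:
\begin{enumerate}
\item For $\alpha=d/2-\eta$ with $\eta\ge 0$, it is $\Theta(\eta n+\sqrt n)$.
\item For $\alpha=d/2+\eta$ with $0<\eta<1/2$, it is $\Theta\big(\min\{\sqrt n,\sqrt{\log(1/\eta)/\eta}\}\big)$. Larger ratios need no queries.
\end{enumerate}
Thus for maximum degree $3$, every constant ratio below $3/2$ takes $\Theta(n)$ queries, ratio $3/2$ takes $\Theta(\sqrt n)$, and every constant ratio above $3/2$ takes $O(1)$. For all $3\le d\le n$, we also show that the complexity is $\Theta\big(dn(1/\alpha-2/d)\big)$, with universal constants, whenever this expression exceeds a sufficiently large constant times $\sqrt{dn}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Replace each edge of a graph $G$ by a unit resistor. The effective resistance $R_G(s,t)$ is the voltage needed to drive a unit current from $s$ to $t$. When $(s,t)$ is an edge, it is also the probability that this edge lies in a uniform spanning tree, and it is the sampling weight used in spectral sparsification \cite{SS11}.

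On expanders, $R_G(s,t)$ can be estimated accurately from a very small part of the graph \cite{AKP19,PLYG21,YLLW25}. Cai, Chen and Peng \cite{CCP23} showed that this fails on general graphs, even for adjacent pairs. Their main theorem says that, for infinitely many $n$, a $1.01$-approximation requires $\Omega(n)$ queries on graphs in which all vertices other than $s,t$ have degree at most $3$. For maximum degree $d$ and $4\le d,\ell\le n$, they also proved that ratio $1+c\min\{d,\ell\}$ requires $\Omega(dn/\ell)$ queries, for a small constant $c>0$. On the other hand, ratio $(d+1)/2$ is free, because $2/(d+1)\le R_G(s,t)\le 1$ in a simple graph. These results do not say at which ratio sublinear algorithms become possible. We find that ratio, together with the query complexity on both sides of it.

The input is a simple unweighted graph on the vertex set $[n]$ with maximum degree at most $d$, not necessarily connected, and one of its edges $(s,t)$. As in \cite{CCP23}, an $\alpha$-approximation is a number in $[R_G(s,t)/\alpha,R_G(s,t)]$. Let $Q(n,d,\alpha)$ be the least worst-case number of adjacency list queries with which a randomized algorithm finds an $\alpha$-approximation with probability at least $0.6$ on every input.

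\head{A sharp lower bound.} Our first theorem extends the linear lower bound to every constant ratio below $d/2$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,K>0$ such that the following holds for all $3\le d\le n$ and $\alpha\ge1$. If $\gamma:=1/\alpha-2/d\ge K/n$, then $Q(n,d,\alpha)\ge c\gamma dn$. This holds even if the input is promised to be connected.
\end{theorem}

For $d=3$, this replaces the ratio $1.01$ of \cite{CCP23} by any constant below $3/2$. It also makes no exception for the degrees of $s$ and $t$, and it applies to all large $n$. Taking $\gamma=1/\ell$ with $3\le\ell\le n/K$ gives the bound $\Omega(dn/\ell)$ for ratio $(2/d+1/\ell)^{-1}$.

\head{A matching algorithm.} The constant $2/d$ cannot be improved.

\begin{theorem}\label{thm:upper}
For all $3\le d\le n$ and $1\le\alpha\le d/2$, we have $Q(n,d,\alpha)=O(\gamma dn+\sqrt{dn})$, where $\gamma=1/\alpha-2/d$ and the implied constant is universal.
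\end{theorem}

Hence $Q(n,d,\alpha)=\Theta(\gamma dn)$ whenever $\gamma\ge K/\sqrt{dn}$, even if $d$ grows with $n$.

\head{The whole trade-off.} For fixed degree we obtain tight bounds for every ratio.

\begin{theorem}\label{thm:main}
Fix $d\ge3$, and let $n$ be sufficiently large in terms of $d$. For $\alpha\ge1$, which may depend on $n$, put $\eta=|\alpha-d/2|$. Then, with implied constants depending only on $d$,
\[
Q(n,d,\alpha)=
\begin{cases}
\Theta(\eta n+\sqrt n) & \text{if } 1\le\alpha\le d/2,\\[2pt]
\Theta\big(\min\big\{\sqrt n,\ \sqrt{\log(1/\eta)/\eta}\big\}\big) & \text{if } d/2<\alpha<(d+1)/2,\\[2pt]
0 & \text{if } \alpha\ge (d+1)/2.
\end{cases}
\]
\end{theorem}

The hard instances for the terms $\sqrt n$ and $\sqrt{\log(1/\eta)/\eta}$ have several components, unlike those of Theorem~\ref{thm:lower}.

\head{Deterministic algorithms.} Sublinear complexity at the threshold requires randomness. Let $D(n,d,\alpha)$ be the analogue of $Q(n,d,\alpha)$ for deterministic algorithms.

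\begin{theorem}\label{thm:det}
In the setting of Theorem~\ref{thm:main}, $D(n,d,\alpha)=\Theta(n)$ for $1\le\alpha\le d/2$, and $D(n,d,\alpha)=\Theta(\min\{n,1/\eta\})$ for $d/2<\alpha<(d+1)/2$.
\end{theorem}

\head{Techniques.} The number $d/2$ comes from a classical example. An edge of the infinite $d$-regular tree has free resistance $1$ and wired resistance $2/d$ (see \cite{LP16}). Theorem~\ref{thm:lower} rests on a finite graph in which $k$ hidden edge switches move the resistance from $1$ to at most $2/d+O(1/k)$.

The algorithms use a converse. If the resistance is at most slightly above $2/d$, then balls around $s$ and $t$ either meet or have very small resistance between them, which a random walk detects quickly. If the resistance is below $2/d$, then there are many short $s$--$t$ paths in a weighted sense, and we can find one. For the matching lower bound we hide such paths at a random depth of two welded trees. The unknown depth accounts for the factor $\sqrt{\log(1/\eta)}$.

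\subsection{Related Work}

The closest work is \cite{CCP23}. The idea of joining two copies of a graph by a bridge and hiding edge switches between them is theirs. Section~\ref{sec:lower} applies it to a different graph.

Local algorithms for graphs with a spectral gap were given by Andoni, Krauthgamer and Pogrow \cite{AKP19}, Peng et al.\ \cite{PLYG21} and Yang et al.\ \cite{YLLW25}, among others. The last paper also proves an $\Omega(1/\epsilon)$ lower bound for relative error $\epsilon$, and \cite{YLLLW26} derives from the construction of \cite{CCP23} a lower bound linear in the condition number. Recently, Cui, Wei and Yang \cite{CWY26} determined the query complexity for sufficiently small additive error, up to logarithmic factors, in terms of the error, the spectral gap, the number of edges and the degrees of $s,t$. These results concern small errors and do not locate the threshold ratio.

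Several of our tools are known. Bounding the resistance of an edge by cutting or shorting the network around it is a classical method, used algorithmically in \cite{CCOP21}. The bound $R_G(s,t)\ge2/(d+1)$ appears, for example, in \cite{CS21}. Lemma~\ref{lem:walk} is a version for vertex sets of the escape probability estimator of \cite{PLYG21}. Alon et al.\ \cite{AGJL23} combined breadth-first search with random walks to find short paths in expanders. Birthday-type $\Omega(\sqrt n)$ bounds for bounded-degree graphs go back to Goldreich and Ron \cite{GR02}. Welded trees, and their analysis through random embeddings of a fixed tree, are due to Childs et al.\ \cite{CCDFGS03}; see also \cite{BCGKPW20}.

\head{Organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:balls} relates resistances to distances. Sections~\ref{sec:lower} and~\ref{sec:welded} prove the lower bounds below and above the threshold. Section~\ref{sec:alg} gives the algorithms and completes the proof of Theorem~\ref{thm:main}. Appendix~\ref{sec:det} proves Theorem~\ref{thm:det}.

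\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Graphs and queries.} An algorithm knows $n,d,\alpha,s,t$. It may ask for the degree of a vertex, for the $i$-th neighbor of a vertex, or for a uniformly random vertex. Since the vertex set is $[n]$, we regard the last operation as part of its internal randomness. Note that $Q(n,d,\alpha)$ is non-increasing in $\alpha$.

Throughout, $b:=d-1\ge 2$, and $H$ is $G$ with the edge $(s,t)$ removed. Unless stated otherwise, distances and balls $B_r(v)$ are taken in $H$. We write $R=R_G(s,t)$ and $R'=R_H(s,t)\in(0,\infty]$, so that
\[
1/R=1+1/R'.
\]
We also put $\sigma_r:=\sum_{i=1}^r b^{-i}=(1-b^{-r})/(d-2)$.

Our algorithms return an \emph{upper estimate}, that is, a number $U$ with $R\le U\le\alpha R$. Then $U/\alpha$ is an $\alpha$-approximation. For the lower bounds, observe that no output is correct both when $R=1$ and when $R<1/\alpha$. So a correct algorithm must have output distributions at total variation distance at least $0.2$ on any two input distributions of these two kinds.

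\head{Effective resistances.} For disjoint vertex sets $A,B$ of a graph $X$, let $R_X(A,B)$ be the effective resistance between them after each is contracted to a vertex. The energy of a flow is the sum of its squared values on the edges. We use the following standard facts \cite{LP16,LPW17}.

\begin{lemma}\label{lem:facts}
Let $X$ be a graph with $n$ vertices and maximum degree at most $d$.
\begin{enumerate}
\item $R_X(A,B)$ is the least energy of a unit flow from $A$ to $B$. If $X$ is connected and its Laplacian has second smallest eigenvalue $\lambda_2$, then any demand vector $\chi\perp\mathbf 1$ can be routed with energy at most $\|\chi\|^2/\lambda_2$.
\item $1/R_X(s,t)$ is the minimum of $\sum_{(u,v)\in E(X)}(\phi(u)-\phi(v))^2$ over all $\phi$ with $\phi(s)-\phi(t)=1$.
\item Consider the walk that moves to each neighbor with probability $1/d$ and otherwise stays put. Start it at a uniform vertex of $A$ and stop it at the first positive time at which it is in $A\cup B$. It stops in $B$ with probability $1/(d|A|R_X(A,B))$. By Kac's formula, its expected length is at most $n/|A|$.
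\end{enumerate}
\end{lemma}

\noindent\textbf{Expanders.} There is a universal $\lambda>0$ such that for every $N\ge2$ some simple $3$-regular graph on $2N$ vertices has $\lambda_2\ge\lambda$. For large $N$ this follows from Friedman's theorem \cite{Fri08}. For the finitely many other $N$, any connected $3$-regular graph will do.

\section{Resistances and Distances}\label{sec:balls}

The following two lemmas underlie all our algorithms. The first is an application of the Nash-Williams cutset argument.

\begin{lemma}\label{lem:balls}
If $i+j\le\dist(s,t)$, then $R'\ge\sigma_i+\sigma_j$. If the balls $A=B_r(s)$ and $B=B_r(t)$ are disjoint, then
\[
2\sigma_r+R_H(A,B)\le R'\le 2r+R_H(A,B).
\]
\end{lemma}

\begin{proof}
We may assume that $s$ and $t$ are connected in $H$. Let $E_x(s)$ be the set of edges leaving $B_{x-1}(s)$, and define $E_x(t)$ likewise. Since $s$ and $t$ have degree at most $b$ in $H$, each of these sets has at most $b^x$ edges. For $x\le\dist(s,t)$ it separates $s$ from $t$, so by Cauchy--Schwarz a unit $s$--$t$ flow has energy at least $b^{-x}$ on it. An edge in $E_x(s)\cap E_y(t)$ would give $\dist(s,t)\le x+y-1$. Thus $E_1(s),\dots,E_i(s),E_1(t),\dots,E_j(t)$ are disjoint, which proves the first statement.

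Now let $A,B$ be disjoint. The cutsets with $x\le r$ lie inside $A$ or inside $B$. The edges that lie inside neither ball carry a unit flow from $A$ to $B$. This gives the left inequality.

For the right inequality, take the unit electrical flow from $A$ to $B$. The potential is largest on $A$, so the outflows at the vertices of $A$ are nonnegative and sum to $1$. Supply them from $s$ along shortest paths. This is a convex combination of unit flows on paths of length at most $r$ inside $A$, so its energy is at most $r$. Do the same in $B$. The three flows use disjoint edges, and their sum is a unit $s$--$t$ flow.
\end{proof}

\begin{lemma}\label{lem:dist}
Let $\ell$ be an integer with $2\le\ell\le\dist(s,t)$.
\begin{enumerate}
\item We have $1/R\le d/2+b^{1-\lfloor\ell/2\rfloor}/2$. In particular, $R\ge2/(d+1)$ always holds.
\item If also $R'\le\ell$, then $U=\frac{\ell}{\ell+1}$ satisfies $R\le U\le\frac d2\big(1-\frac1{3(\ell+1)}\big)R$.
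\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=\lfloor\ell/2\rfloor$ and $S=1+b+\dots+b^{r-1}$. Lemma~\ref{lem:balls} gives $1/R\le1+1/(2\sigma_r)=d/2+1/(2S)$, which proves the first part.

We claim that $1/R\le\frac d2(1+\frac2{3\ell})$. If $\ell\ne3$, then $2S\ge2(2^r-1)\ge\ell$, so $1/(2S)\le d/(3\ell)$. If $\ell=3$, then $R'\ge\sigma_1+\sigma_2=(2b+1)/b^2$. This gives $1/R\le\frac d2(1+\frac1{2b+1})$, and $\frac1{2b+1}\le\frac15<\frac29$. The claim yields $U/R\le\frac d2\cdot\frac{\ell+2/3}{\ell+1}$. Finally, $R=R'/(1+R')\le U$.
\end{proof}

\section{Lower Bound below the Threshold}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Each side of the hard instance has three parts. A tree spreads the current as fast as the degree bound allows, a bipartite graph supplies edges to switch, and an expander carries the current from the first to the second.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
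We will take $K\ge40$. Since $\gamma\le1$, we then have $n\ge40$, and $N:=\lfloor n/20\rfloor$ satisfies $N\ge\max\{2,n/40\}$. Build a graph $Y$ as follows.
\begin{enumerate}
\item Let $h\ge0$ be the largest integer with $b^h\le N$. Take the complete $b$-ary tree of depth $h$, and give each vertex of depth $h$ exactly $\lfloor N/b^h\rfloor<b$ children. This tree has at most $3N$ vertices and $N_1\in[N/2,N]$ leaves.
\item Take $2N$ \emph{ports} $x_i,y_i$ for $i\in\mathbb Z_N$. With $w=\min\{b,N\}\ge d/40$, add the $wN$ edges $(x_i,y_{i+a})$ for $i\in\mathbb Z_N$ and $0\le a<w$.
\item Take a $3$-regular graph $X$ on $2N$ vertices with $\lambda_2\ge\lambda$, and subdivide each of its $3N$ edges by a midpoint. Join each leaf and each port to a midpoint of its own.
\end{enumerate}
The graph $Y$ is connected and has at most $10N$ vertices. Let $G_0$ consist of two copies of $Y$, with roots $s$ and $t$, and the edge $(s,t)$. Attach a pendant path to one leaf to reach exactly $n$ vertices. Then $G_0$ is connected, has maximum degree at most $d$, and has $R_{G_0}(s,t)=1$.

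Use primes for the ports of the second copy. Given $1\le k\le N$, define a random graph $G_1$ by choosing a uniform $a\in\{0,\dots,w-1\}$ and a uniform $k$-subset $I\subseteq\mathbb Z_N$. For each $i\in I$, replace $(x_i,y_{i+a})$ and $(x'_i,y'_{i+a})$ by $(x_i,y'_{i+a})$ and $(x'_i,y_{i+a})$, in the same positions of the adjacency lists. The result is simple and connected, and it has the same degrees as $G_0$.

\begin{claim}\label{clm:switch}
There is a universal constant $\kappa>0$ such that $R_{G_1}(s,t)\le2/d+\kappa/k$ for every choice of $a$ and $I$.
\end{claim}

We prove this in Section~\ref{sec:switch}. Set $K=40(\kappa+1)$ and $k=\lfloor\kappa/\gamma\rfloor+1$. Then $k\le(\kappa+1)/\gamma\le N$ and $R_{G_1}(s,t)<2/d+\gamma=1/\alpha$.

Fix the random choices of an algorithm with $q$ queries, and consider its run on $G_0$. An answer changes in $G_1$ only if the query reads a replaced edge. Each port edge is replaced with probability $k/(wN)$. Hence the output distributions on $G_0$ and $G_1$ are at distance at most $qk/(wN)$. A correct algorithm therefore has
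\[
q\ge\frac{0.2\,wN}{k}\ge\frac{0.2}{1600(\kappa+1)}\,\gamma dn.\qedhere
\]
\end{proof}

\subsection{Proof of Claim~\ref{clm:switch}}\label{sec:switch}

Fix any $k$ ports of $Y$. We construct a unit flow from the root that delivers $1/k$ to each of them and uses no edge between ports.

First split the flow equally at every vertex of the tree, and pass it from the leaves to their midpoints. This has energy $\sigma_h+2/N_1\le1/(d-2)+4/k$. The edges from midpoints to the chosen ports contribute $1/k$.

It remains to route a demand $\chi\perp\mathbf 1$ on the midpoints, where $\|\chi\|^2=1/N_1+1/k\le3/k$. Move the demand of each midpoint to one endpoint of its edge. This has energy $\|\chi\|^2$ and leaves a demand $\chi'$ on $V(X)$ with $\|\chi'\|^2\le3\|\chi\|^2$. By Lemma~\ref{lem:facts}, $\chi'$ can be routed in the subdivided expander with energy at most $2\|\chi'\|^2/\lambda$. The sum of these two flows has energy at most $2(1+6/\lambda)\|\chi\|^2$. So the whole flow in $Y$ has energy at most $1/(d-2)+O(1/k)$.

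Use this flow from $s$ to the ports $x_i$ with $i\in I$. Send $1/k$ along each edge $(x_i,y'_{i+a})$, and use the reversed construction from the ports $y'_{i+a}$ to $t$. This shows that $R'\le2/(d-2)+\kappa/k$ for a universal $\kappa$. The function $z\mapsto z/(1+z)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and it maps $2/(d-2)$ to $2/d$. The claim follows.\qed

\section{Lower Bound at and above the Threshold}\label{sec:welded}

In this section $d$ is fixed, and implied constants may depend on it.

\begin{theorem}\label{thm:welded}
For each $d\ge3$ there is $\eta_0>0$ such that, for all sufficiently large $n$ and all $0<\eta\le\eta_0$,
\[
Q(n,d,d/2+\eta)=\Omega\big(\min\{\sqrt n,\sqrt{\log(1/\eta)/\eta}\}\big).
\]
\end{theorem}

We construct two input distributions and show that, to an algorithm with few queries, both look like a regular forest.

\begin{proof}
At $\eta=(\log n)/n$ the asserted bound is $\Omega(\sqrt n)$. By monotonicity we may therefore assume $\eta\ge(\log n)/n$. Let $r$ be the largest integer with $b^{-r-1}>4\eta$. Then $b^r=\Theta(1/\eta)$, $b^r\le n$ and $rb^r=O(n)$. Also, $r$ is as large as we wish when $\eta_0$ is small. We prove the lower bound $\Omega(\sqrt{rb^r})$.

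\head{The graphs.} Let $\Phi$ be the forest of four complete $b$-ary trees $T_s,T_t,T_{s'},T_{t'}$ of depth $h$, with roots $s,t,s',t'$. Here $h$ is the largest depth for which $\nu:=|V(\Phi)|\le n$. Each tree has $L=b^h=\Theta(n)$ leaves. The other $n-\nu$ vertices are isolated in all our graphs.

Color the $b$ leaves of each sibling set with the colors $1,\dots,b$. Suppose two disjoint groups of leaves have equal size and are unions of sibling sets. To \emph{weld} them, we add, for each pair of colors $(x,y)$, an independent uniform perfect matching between the leaves of color $x$ in the first group and those of color $y$ in the second. Each leaf gains $b$ edges, and no parallel edges arise.

The random graph $H_*$ is obtained from $\Phi$ by welding the leaves of $T_s$ to those of $T_{t'}$, and the leaves of $T_{s'}$ to those of $T_t$. It has no $s$--$t$ path.

Next let $\mathcal J$ be the set of integers $j\in[0,r/3]$ with $r+j$ odd, so $|\mathcal J|=\Omega(r)$. For $j\in\mathcal J$, define $k$ by $2k+1=r+j$. For large $r$ and $n$ we have $j\le k\le h-2$. The random graph $H_j$ is obtained from $\Phi$ as follows.
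\begin{enumerate}
\item Below the $i$-th vertex of depth $j$ in $T_s$, for $1\le i\le b^j$, fix a vertex $u_i$ of depth $k$ and a child $u_i'$ of $u_i$. Let $v_i,v_i'$ be the corresponding vertices of $T_t$.
\item Delete $(u_i,u_i')$ and $(v_i,v_i')$, and add the \emph{shortcut} $(u_i,v_i)$. Call the leaves below the vertices $u_i',v_i'$ \emph{dead}, and the other leaves of $T_s,T_t$ \emph{live}. In each of these two trees, the dead fraction is $b^{j-k-1}\le1/2$.
\item Weld the live leaves of $T_s$ to the live leaves of $T_t$. Weld the dead leaves of $T_s$ together with all leaves of $T_{s'}$ to the dead leaves of $T_t$ together with all leaves of $T_{t'}$.
\end{enumerate}
In $H_*$ and in each $H_j$, every random matching has at least $L/(2b)$ edges. Let $S$ consist of the four roots and, in $H_j$, all the vertices $u_i,u_i',v_i,v_i'$. Then $|S|=O(b^{r/3})$. The roots and the vertices $u_i',v_i'$ have degree $b$, and all other vertices of $\Phi$ have degree $d$.

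Adding the edge $(s,t)$ gives input graphs $G_*$ and $G_j$. Clearly $R_{G_*}(s,t)=1$. The following claim and the two after it are proved in Section~\ref{sec:claims}.

\begin{claim}\label{clm:gain}
For every $j\in\mathcal J$ and every outcome of the welding, $1/R_{G_j}(s,t)>d/2+\eta$.
\end{claim}

Our two distributions are $G_*$, and $G_j$ for a uniform $j\in\mathcal J$. In both, $s$, $t$ and the isolated vertices have fixed labels, and the other $\nu-2$ labels are assigned uniformly at random. The adjacency lists of $H$ are ordered uniformly and independently, and the edge $(s,t)$ is listed last.

We strengthen the oracle so that a query to a vertex returns its entire list in $H$. We may assume that the isolated vertices are never queried. At the cost of $O(b^{r/3})$ extra queries, we may also assume that the algorithm begins with breadth-first searches from $s$ and $t$ to depth $\lceil r/3\rceil$. Fix its random choices.

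\head{The ideal oracle.} This oracle uses no graph. It maintains a rooted labeled forest $F$, initially the two roots $s,t$. A query to a label outside $F$ first makes that label a new \emph{fresh root}. The first query to a node \emph{expands} it. A fresh root then receives $d$ children, and any other node receives $b$ children, with distinct uniformly random unused labels. The answer lists the neighbors of the node in $F$ in uniformly random order. Repeated queries receive the same answer.

An \emph{embedding} of $F$ in $H$ is an injective map $\iota:V(F)\to V(\Phi)$ that fixes $s,t$ and maps the neighbors of each expanded node $x$ onto the neighbors of $\iota(x)$. The following \emph{random embedding process} attempts to produce one. Each fresh root is mapped to an independent uniform vertex of $\Phi$. Once an expanded node $x$ is mapped, its children are assigned by a uniform bijection to the edges at $\iota(x)$, excluding the edge by which $x$ was reached. They are mapped to the other ends of these edges. The process \emph{fails} if the numbers of children and edges differ, or if two nodes have the same image. Let $p(F)$ be its failure probability, taken also over the random graph $H$.

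\begin{claim}\label{clm:ideal}
For each of the two input distributions, the real and ideal transcripts are at total variation distance at most $\max_Fp(F)$, where $F$ ranges over the forests that the ideal run can produce.
\end{claim}

\begin{claim}\label{clm:fail}
If such a forest has $f\le L/(4b)$ nodes, then for both distributions
\[
p(F)=O\Big(\frac{f^2}{rb^r}+\frac{f(f+b^{r/3})}{n}\Big).
\]
\end{claim}

Suppose the original algorithm makes at most $c\sqrt{rb^r}$ queries. Then $f=O(c\sqrt{rb^r}+b^{r/3})$, which is below $L/(4b)$ for large $n$. Since $rb^r=O(n)$, we obtain $p(F)=O(c^2+b^{-r/3}+n^{-1/3})$. This is at most $0.05$ when $c$ and $\eta_0$ are small and $n$ is large. The ideal oracle is the same for both distributions, so the two output distributions are at distance at most $0.1$. This remains true after averaging over the random choices of the algorithm. By Claim~\ref{clm:gain}, the algorithm does not achieve ratio $d/2+\eta$.
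\end{proof}

\subsection{Proofs of Claims~\ref{clm:gain}, \ref{clm:ideal} and~\ref{clm:fail}}\label{sec:claims}

\begin{proof}[Proof of Claim~\ref{clm:gain}]
Work in the component of $s$ and $t$ in $H_j$. Put flow $b^{-i}$ on each tree edge between depths $i-1$ and $i$, directed away from $s$ in $T_s$ and towards $t$ in $T_t$. Put $b^{-k-1}$ on each shortcut and $b^{-h-1}$ on each welded edge, directed from $T_s$ to $T_t$. This is a unit $s$--$t$ flow. Each shortcut replaces two tree edges that would have carried the same amount. Therefore
\[
R'\le2\sigma_h+b^{-h-1}-b^j\cdot b^{-2k-2}\le\frac2{d-2}-b^{-r-1}.
\]
Using $1/(x-y)\ge1/x+y/x^2$ for $0\le y<x$, we get $1/R\ge d/2+b^{-r-1}/4>d/2+\eta$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:ideal}]
Fix an ideal transcript $\tau$. It determines a labeled forest $F$, say with $f$ nodes and $g$ fresh roots. For an expanded node $x$, let $c_x$ be its number of children, $d_x$ its degree, and $z_x$ the number of unused labels just before its children were created. Write $(z)_c=z(z-1)\cdots(z-c+1)$. Let $M$ be the expected number of embeddings of $F$ in $H$. With products over expanded nodes,
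\[
\Pr_{\rm ideal}[\tau]=\prod_x\frac{c_x!}{(z_x)_{c_x}\,d_x!},
\qquad
1-p(F)=M\nu^{-g}\prod_x\frac1{c_x!}.
\]
The real transcript equals $\tau$ whenever the labels and list orders agree with $\tau$ along some embedding. These events are disjoint for different embeddings, so
\[
\Pr_{\rm real}[\tau]\ge\frac{M}{(\nu-2)_{f-2}}\prod_x\frac1{d_x!}.
\]
Listing the nodes in order of creation shows that $(\nu-2)_{f-2}\le\nu^g\prod_x(z_x)_{c_x}$. Hence $\Pr_{\rm real}[\tau]\ge(1-p(F))\Pr_{\rm ideal}[\tau]$. Summing the positive part of $\Pr_{\rm ideal}[\tau]-\Pr_{\rm real}[\tau]$ over $\tau$ proves the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:fail}]
The failure probability does not depend on the order in which nodes are mapped, so we run the process in two phases. We identify a welded edge at a leaf by the matching it belongs to. A child can then be assigned to that edge without revealing its other end. We call such a child an \emph{entry} and postpone mapping it. Fresh roots are also entries. Phase~1 maps the trees of $s$ and $t$ in $F$ as far as possible without mapping an entry. Phase~2 handles the entries.

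\head{Phase 1.} In $H_*$ this phase maps two trees, locally injectively, into $T_s$ and $T_t$, so it cannot fail.

Consider $H_j$, and let $\Gamma$ be $H_j$ without its welded edges. For the analysis, let the phase continue after collisions, and stop a branch only if it meets a degree mismatch or an entry. Let $P_i$ be the $s$--$t$ path of length $2k+1$ through the shortcut $(u_i,v_i)$. Say that a node in the tree of $s$ \emph{follows} $P_i$ if its path from the root is mapped to an initial part of $P_i$. Define this for the tree of $t$ using the reverse of $P_i$. Let $a_i$ and $a_i'$ be the largest depths of nodes that follow $P_i$ in these two trees. The initial breadth-first searches ensure $a_i,a_i'\ge j$.

Suppose $a_i+a_i'\le2k$ for every $i$. We show that Phase~1 does not fail. Let $e_i$ be edge number $a_i+1$ of $P_i$, counted from $s$. It lies between the two vertices of depth $j$ on $P_i$. The subtrees below these two vertices are joined by exactly one shortcut. Hence deleting all the edges $e_i$ from $\Gamma$ leaves a forest $\Gamma'$ in which $s$ and $t$ lie in different components.

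No root path is mapped across an edge $e_i$. Indeed, up to its first such crossing it would be a non-backtracking walk in $\Gamma'$, and so it would run along $P_i$. The crossing would then give a node that follows $P_i$ at depth $a_i+1$ from $s$, or at depth $2k+1-a_i>a_i'$ from $t$. Both are impossible. Thus the two trees are mapped locally injectively, and hence injectively, into different components of $\Gamma'$. In these components only $s$ and $t$ have degree less than $d$ in $H_j$, so there is no degree mismatch either.

Consequently, failure implies $a_i+a_i'\ge2k+1$ for some $i$. Passing to ancestors, we find nodes $x$ below $s$ and $y$ below $t$, possibly roots, that follow $P_i$ and whose depths sum to exactly $2k+1=r+j$. For given $x,y,i$ this has probability at most $b^{-(r+j)}$, and there are $b^j$ values of $i$. So Phase~1 fails in $H_j$ with probability at most
\[
b^{-r}\cdot\#\{(x,y):\ \mathrm{depth}(x)+\mathrm{depth}(y)=r+j\}.
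\]
Each pair $(x,y)$ is counted for at most one $j$. The average over $j\in\mathcal J$ is therefore at most $b^{-r}f^2/|\mathcal J|=O(f^2/(rb^r))$.

\head{Phase 2.} Fix $j$, or the case $H_*$, and a successful outcome of Phase~1. Take the pending entries one at a time. For an entry $z$, map $z$ and then map its descendants as far as possible without mapping another entry. Call the nodes mapped in this way the \emph{segment} of $z$. Let $W_z$ be the union of $S$ and the set of vertices used before this segment. We raise an \emph{alarm} and stop if a node of the segment is mapped into $W_z$.

A segment without an alarm uses only edges of the forest $\Phi$ and only vertices of degree $d$. It is therefore mapped injectively and has no degree mismatch. So it suffices to bound the probability of an alarm.

Condition on a history without an alarm up to the entry $z$. Let $x$ be a descendant of $z$ in $F$ at distance $i\ge0$, and let $w\in W_z$. Let $\mathcal E(z,x,w)$ be the event that $x$ belongs to the segment and is mapped to $w$, while none of its proper ancestors in the segment is mapped into $W_z$. This requires $\iota(z)$ to be at distance $i$ from $w$ in $\Phi$, and all $i$ steps to follow the unique path to $w$.

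If $z$ is a fresh root, then $\Pr[\mathcal E(z,x,w)]\le1/\nu$. This is clear for $i=0$. For $i\ge1$ there are at most $db^{i-1}$ possible starting vertices, and from each the path is followed with probability at most $1/(db^{i-1})$.

Otherwise $z$ is assigned to a welded edge. This edge has not yet been revealed, since it is not the edge by which the parent of $z$ was reached, and no two nodes share an image so far. Hence $\iota(z)$ is uniform among at least $L/(2b)-f\ge L/(4b)$ leaves. It follows that
\[
\Pr[\mathcal E(z,x,w)]\le\frac{4b}{L}\,\psi_i(w),
\qquad\text{where }
\psi_i(w):=b^{-i}\cdot\#\{\text{leaves at distance $i$ from $w$ in }\Phi\}.
\]
A non-backtracking random walk in $\Phi$ from $w$ terminates at any given leaf at distance $i\ge1$ with probability at least $1/(db^{i-1})$. Therefore $\sum_{i\ge0}\psi_i(w)\le1+d/b\le3$.

The probability of an alarm is at most the expected sum of these conditional bounds over all processed entries $z$, descendants $x$ of $z$, and vertices $w\in W_z$. In every run, all the sets $W_z$ lie in one set of size at most $f+|S|$. For fixed $x$ and $w$, the entries above $x$ are at distinct distances from $x$, and at most one is a fresh root. So in every run the sum is at most
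\[
f\,(f+|S|)\Big(\frac{12b}{L}+\frac1\nu\Big)=O\Big(\frac{f(f+b^{r/3})}{n}\Big).\qedhere
\]
\end{proof}

\section{Approximation Algorithms}\label{sec:alg}

Breadth-first search finds $B_r(s)$ and $B_r(t)$ with $O(b^r)$ queries, where the constant is universal. If these balls meet, it also finds $\ell=\dist(s,t)\le2r$. Since $R'\le\ell$, Lemma~\ref{lem:dist} then supplies an estimate with ratio less than $d/2$. The main task is to handle disjoint balls.

\subsection{Ratios up to the Threshold}

\begin{lemma}\label{lem:walk}
Let $X$ be $G$ or $H$. Given disjoint nonempty vertex sets $A,B$ and $\rho>0$, one can compute with $O(dn\rho)$ queries a value $Z\in(0,\infty]$ such that, with probability at least $0.9$, both of the following hold: $Z\ge R_X(A,B)$; and if $R_X(A,B)\le\rho$, then $Z\le900R_X(A,B)$.
\end{lemma}

\begin{proof}
Run independent copies of the walk in Lemma~\ref{lem:facts}(3) until one stops in $B$. If this takes $T$ walks, return $Z=30T/(d|A|)$. If the total number of steps would exceed $30dn\rho$, stop and return $Z=\infty$. Each step uses at most two queries.

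If $R_X(A,B)=\infty$, then $Z=\infty$. Otherwise consider the process without the step limit. Then $T$ is geometric with parameter $p=1/(d|A|R_X(A,B))$. By a union bound and Markov's inequality, each of the events $T<1/(30p)$ and $T>30/p$ has probability at most $1/30$. By Wald's identity, the expected total number of steps is at most $n/(p|A|)=dnR_X(A,B)$. So if $R_X(A,B)\le\rho$, the limit is exceeded with probability at most $1/30$. Outside these events both conclusions hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\alpha=(1-\delta)d/2$. Then $\gamma=\delta/\alpha$ and $\gamma dn\ge2\delta n$. If $dn<10^8$, we read the whole graph. Assume from now on that $dn\ge10^8$.

Suppose first that $\delta>10^{-5}$, so that $\gamma=\Theta(1/\alpha)$. If $\alpha<900$, we can again afford to read the whole graph. Otherwise apply Lemma~\ref{lem:walk} in $G$ with $A=\{s\}$, $B=\{t\}$ and $\rho=1/\alpha$, and return $U=\min\{1,Z\}$. When the lemma succeeds, $U\ge R$. Moreover, $U\le1\le\alpha R$ if $R\ge1/\alpha$, and $U\le900R\le\alpha R$ otherwise.

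Now suppose that $0\le\delta\le10^{-5}$. Let $r\ge1$ be the least integer with $b^{-r}\le\delta+\sqrt{d/n}$, and put $\rho=27\delta/d+6/\sqrt{dn}$. Note that $900\rho<1$. The algorithm is as follows.
\begin{enumerate}
\item Find $A=B_r(s)$ and $B=B_r(t)$. If they meet, return $\ell/(\ell+1)$ with $\ell=\dist(s,t)$.
\item Otherwise apply Lemma~\ref{lem:walk} in $H$ to $A,B,\rho$. If $Z\le1$, return $\ell/(\ell+1)$ with $\ell=2r+1$.
\item If $Z>1$, return $1$.
\end{enumerate}
By the choice of $r$, we have $b^{1-r}\ge\max\{\delta,\sqrt{d/n}\}$; for $r=1$ this uses $d\le n$. In particular $b^r\le\sqrt{dn}$. The number of queries is $O(b^r+dn\rho)=O(\sqrt{dn}+\delta n)$, as required.

Assume that Lemma~\ref{lem:walk} succeeds if it is called. When step~1 or step~2 returns, we have $R'\le\ell\le\dist(s,t)$ and $\ell\le2r+1$. For step~2, the first inequality follows from Lemma~\ref{lem:balls}. Since $\delta\le\min\{10^{-5},2^{1-r}\}$,
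\[
\delta(\ell+1)\le10^{-5/2}\cdot2^{(1-r)/2}(2r+2)\le5\cdot10^{-5/2}<1/3.
\]
By Lemma~\ref{lem:dist}(2), the output is an upper estimate with ratio $\alpha$.

The output of step~3 is correct if $R\ge1/\alpha$. It remains to show that this step is not reached when $R<1/\alpha$. In that case $R'<1/(\alpha-1)$. We have $\alpha-1\ge d/7$ and $d-2\ge d/3$, so Lemma~\ref{lem:balls} gives
\[
R_H(A,B)<\frac1{\alpha-1}-\frac{2(1-b^{-r})}{d-2}
=\frac{\delta d}{(\alpha-1)(d-2)}+\frac{2b^{-r}}{d-2}
\le\frac{21\delta+6b^{-r}}{d}\le\rho.
\]
Hence $Z\le900\rho<1$.
\end{proof}

\subsection{Ratios above the Threshold}

In the rest of this section, implied constants may depend on $d$. We begin with a deterministic algorithm.

\begin{lemma}\label{lem:det}
For $0<\eta<1/2$, we have $D(n,d,d/2+\eta)=O(1/\eta)$.
\end{lemma}

\begin{proof}
Let $r$ be the least integer with $b^{1-r}\le2\eta$, and find $B_r(s)$ and $B_r(t)$. If they meet, use Lemma~\ref{lem:dist}(2). Otherwise Lemma~\ref{lem:dist}(1) gives $1/R\le d/2+\eta$, and we return $U=1$.
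\end{proof}

Randomness gives an almost quadratic saving. Below, a non-backtracking walk chooses uniformly among the edges of $H$ at its current vertex, other than the edge it arrived by. It halts if there is no such edge.

\begin{lemma}\label{lem:hit}
Suppose that $1/R>d/2+\eta$ with $\eta>0$, and that $B_a(s)$ and $B_a(t)$ are disjoint. Let $J=\lceil\log_b(4b/\eta)\rceil$. A non-backtracking walk from $s$ enters $B_a(t)$ within $2J$ steps with probability at least $\eta b^{a-2}/2$.
\end{lemma}

\begin{proof}
Since $R<1$, the vertices $s,t$ lie in one component of $H$. Split it into $V_s=\{v:\dist(s,v)\le\dist(t,v)\}$ and its complement $V_t$. By the triangle inequality, shortest paths from $s$ to vertices of $V_s$ stay in $V_s$. The same holds for $t$ and $V_t$. Define
\[
\phi(v)=\tfrac12b^{-\dist(s,v)}\quad\text{on }V_s,
\qquad
\phi(v)=-\tfrac12b^{-\dist(t,v)}\quad\text{on }V_t,
\]
and $\phi=0$ elsewhere. Then $\phi(s)-\phi(t)=1$. We bound the sum in Lemma~\ref{lem:facts}(2) for $G$. The edge $(s,t)$ contributes $1$. The edges inside $V_s$ contribute at most
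\[
\tfrac14\sum_{i\ge1}b^i\,(b^{1-i}-b^{-i})^2=\frac{d-2}4,
\]
and so do the edges inside $V_t$. These three terms add up to $d/2$.

For an edge $e=(u,v)$ of $H$ with $u\in V_s$ and $v\in V_t$, put $i_e=\dist(s,u)$, $j_e=\dist(t,v)$ and $\ell_e=i_e+j_e+1$. We have $i_e\le\dist(t,u)\le j_e+1$ and $j_e<\dist(s,v)\le i_e+1$. Thus $j_e\le i_e\le j_e+1$, and $e$ contributes at most $b^{-2j_e}\le b^{2-\ell_e}$. At most $b^{j+1}$ such edges have $j_e=j$. So those with $j_e\ge J$ contribute at most $2b^{1-J}\le\eta/2$ in total. Since $1/R>d/2+\eta$, we conclude that
\begin{equation}\label{eq:paths}
\sum_{e:\,j_e<J}b^{-\ell_e}\ge\frac{\eta}{2b^2}.
\end{equation}

For each edge $e=(u,v)$ in this sum, fix a path made of a shortest $s$--$u$ path, the edge $e$, and a shortest $v$--$t$ path. This path is simple, and its length satisfies $2a+1\le\ell_e\le2j_e+2\le2J$. In particular $j_e\ge a$. Its first $\ell_e-a$ edges therefore include $e$ and end in $B_a(t)$. The walk begins with these edges with probability at least $b^{a-\ell_e}$. These events are disjoint for different $e$, because $e$ is the first edge by which the walk leaves $V_s$. Now apply \eqref{eq:paths}.
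\end{proof}

\begin{theorem}\label{thm:above}
For fixed $d\ge3$ and $0<\eta<1/2$, we have $Q(n,d,d/2+\eta)=O(\sqrt{\log(1/\eta)/\eta})$.
\end{theorem}

\begin{proof}
Take $J$ as in Lemma~\ref{lem:hit}, let $a$ be the least integer with $b^a\ge\sqrt{J/\eta}$, and put $\Lambda=2J+a=O(\log(1/\eta))$. If $\eta$ is below a constant depending on $d$, then $b^{a-1}\ge\Lambda$. For larger $\eta$, Lemma~\ref{lem:det} already gives $O(1)$ queries. So assume $b^{a-1}\ge\Lambda$, and proceed as follows.
\begin{enumerate}
\item Find $B_a(s)$ and $B_a(t)$. If they meet, return $\ell/(\ell+1)$ with $\ell=\dist(s,t)$.
\item Otherwise run $\lceil6b^{2-a}/\eta\rceil$ independent non-backtracking walks of $2J$ steps from $s$. If one enters $B_a(t)$, return $\Lambda/(\Lambda+1)$.
\item If none does, return $1$.
\end{enumerate}
The number of queries is $O(b^a+J+Jb^{-a}/\eta)=O(\sqrt{J/\eta})$.

Step~1 is correct by Lemma~\ref{lem:dist}(2). If step~2 returns, then $R'\le\dist(s,t)\le\Lambda$, so the output is at least $R$. Lemma~\ref{lem:dist}(1) gives $1/R\le d/2+b^{1-a}/2\le\frac d2(1+1/\Lambda)$, so the output is at most $\frac d2R$. Step~3 is wrong only if $1/R>d/2+\eta$. In that case it is reached with probability at most $e^{-3}$, by Lemma~\ref{lem:hit}.
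\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

If $\alpha\ge(d+1)/2$, then $U=1$ is always an upper estimate, by Lemma~\ref{lem:dist}(1). If $\alpha<(d+1)/2$, at least one query is needed. Indeed, a single edge has $R=1$, an edge of $K_{d+1}$ has $R=2/(d+1)<1/\alpha$, and both graphs can be padded with isolated vertices.

Let $d/2<\alpha<(d+1)/2$. The upper bound follows from Theorem~\ref{thm:above} and from Theorem~\ref{thm:upper} at ratio $d/2$. For $\eta\le\eta_0$, the lower bound is Theorem~\ref{thm:welded}. For $\eta>\eta_0$ the asserted bound is a constant, and the previous paragraph applies.

Finally let $1\le\alpha\le d/2$. Then $\gamma=2\eta/(\alpha d)=\Theta(\eta)$, so Theorem~\ref{thm:upper} gives the upper bound. Theorem~\ref{thm:welded} and monotonicity give the lower bound $\Omega(\sqrt n)$. If $\gamma\ge K/n$, Theorem~\ref{thm:lower} gives $\Omega(\eta n)$. If $\gamma<K/n$, then $\eta n=O(1)$, and nothing more is needed.\qed

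\appendix

\section{Deterministic Algorithms}\label{sec:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The upper bounds follow from Lemma~\ref{lem:det} and from reading the whole graph.

For the lower bounds, consider a correct deterministic algorithm with $q\le cn$ queries, where $c>0$ is small in terms of $d$. As in Section~\ref{sec:final}, $q\ge1$. An adversary maintains two trees rooted at $s$ and $t$, joined by the edge $(s,t)$, and answers each query with a whole adjacency list. The first query to a tree vertex gives it $b$ children with unused labels. A query to a label outside the trees makes that vertex permanently isolated. At the end, declaring all unused vertices isolated gives a graph with $R=1$ that agrees with every answer.

We build a second such graph. View both trees as subtrees of the infinite rooted $b$-ary tree, and let $T$ be their union, so $|V(T)|\le bq+1$. Extend both trees to copies of $T$ using unused labels. Exactly $M=(b-1)|V(T)|+1=O(q)$ edges of the infinite tree leave $T$. For each of them, add a new vertex adjacent to the two copies of its endpoint in $T$. There are enough labels when $c$ is small. The graph is simple and has maximum degree at most $d$. No queried list changes, because a queried tree vertex already has all its children.

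Send a unit flow from $s$ that splits equally among the $b$ forward edges at each vertex of the first copy, and collect it symmetrically at $t$. Let $f_1,\dots,f_M$ be the amounts passing through the new vertices. They sum to $1$. On the infinite tree the equally split flow has energy $1/(d-2)$, and the part strictly below an edge carrying $f$ has energy $f^2/(d-2)$. By Cauchy--Schwarz,
\[
R'\le\frac2{d-2}\Big(1-\sum_{i=1}^Mf_i^2\Big)\le\frac2{d-2}\Big(1-\frac1M\Big),
\qquad\text{so}\qquad
\frac1R\ge\frac d2+\frac1{2M}.
\]
The algorithm gives the same output on both graphs, which forces $\alpha\ge d/2+1/(2M)$. For $\alpha\le d/2$ this is impossible, so more than $cn$ queries are needed. For $\alpha=d/2+\eta$ it shows that either $q>cn$ or $q=\Omega(1/\eta)$.
\end{proof}

\end{document}
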